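# Strength of partition inequalities for the (1,2)-survivable network design problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (1,2)-survivable network design problem asks for a cheapest connected spanning subgraph in which $k\geqslant 2$ special nodes are pairwise joined by two edge-disjoint paths. We study how far the relaxation given by the trivial and partition inequalities can be from the integer polytope. We show that each of its points lies within $\ell_1$-distance $2(k-2)$ of that polytope, whatever the size of the graph, and that distance $k-2$ can occur. For nonnegative costs, we construct in polynomial time a solution whose cost exceeds the value of the relaxation by at most $2(k-2)$ times the largest edge cost. No bound independent of the size of the graph holds for the cut relaxation, or when nodes of type 0 or 3 are allowed.

*Keywords:* Survivable network; Partition inequalities; Integrality gap; Minimum spanning tree

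## 1. Introduction

Let $G=(V,E)$ be a graph, possibly with parallel edges, whose nodes have connectivity type 1 or 2. Let $T$ be the set of nodes of type 2, called *special*, and suppose that $k=|T|\geqslant 2$. A set $H\subseteq E$ is *survivable* if $(V,H)$ is connected and contains two edge-disjoint paths between any two special nodes. For edge costs $c\geqslant 0$, the *(1,2)-survivable network design problem* asks for a cheapest survivable set. It models a network in which all offices must be connected and some must remain connected after a link failure.

The partition inequalities for this problem are due to Grötschel et al. [9]. Kerivin and Mahjoub [12] proved that they can be separated in polynomial time, so the corresponding relaxation can be solved in every graph. They asked for which graphs this relaxation is integral. In this paper we ask how far it can be from the integer polytope in an arbitrary graph.

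We show that the answer depends on the special nodes alone. The largest possible $\ell_1$-distance lies between $k-2$ and $2(k-2)$, however many nodes of type 1 there are. The proof gives an algorithm, polynomial even when $k$ is part of the input, whose solution costs at most $2(k-2)c_{\max}$ more than the value of the relaxation. Here $c_{\max}$ is the largest edge cost.

Barahona and Kerivin [4] gave a separation algorithm based on minimum cuts. Didi Biha et al. [6] found sufficient conditions for the relaxation to be integral in series-parallel graphs. In general graphs, Jain's theorem [11] bounds the ratio between the integer and fractional optima by 2, already for the cut relaxation. Factors below 2 have recently been announced for tree augmentation [15] and for 2-edge connected spanning subgraphs with bounded costs [14]. These guarantees are multiplicative, so the error they allow grows with the graph. We know of no earlier bound for the partition relaxation in terms of $k$.

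Arkin and Hassin [2] solved the case $k=2$ by matroid methods and gave approximation algorithms for metric costs and $k\leqslant 5$. Bansal et al. [3] treated a fixed number of terminals when the other nodes need not be connected. For $k=2$ our bound says that the relaxation is integral. That case can also be deduced from theorems of Frank [7,8], and we do not claim it as new.

Section 2 defines the relaxation, and Section 3 associates a distance with a minimum spanning tree. This distance is used in Section 4 to build a survivable set, and in Section 5 to bound the relaxation from below. Section 6 gives the main theorems and examples.

## 2. Partition inequalities

We assume throughout that $E$ is survivable. Let $\mathcal P$ be the convex hull of the incidence vectors of the survivable sets. For a partition $(V_1,\dots,V_p)$ of $V$, write $\delta(V_1,\dots,V_p)$ for the set of edges whose ends lie in different classes. Let $\mathcal Q$ be the set of vectors $x\in[0,1]^E$ that satisfy, for every partition,

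$$
x(\delta(V_1,\dots,V_p))\geqslant
\begin{cases}
p-1 & \text{if some class contains } T,\\
p & \text{otherwise.}
\end{cases}
\tag{2.1}
$$

These are the *partition inequalities*, and those with $p=2$ are the *cut inequalities*. We have $\mathcal P\subseteq\mathcal Q$ [9]. For $c\in\mathbb R^E_+$ put

$$
\mathrm{OPT}=\min\{cx : x\in\mathcal P\},\qquad \mathrm{LP}=\min\{cx : x\in\mathcal Q\}.
$$

For a nonempty set $S\subseteq V$, let $G/S$ be the graph obtained by shrinking $S$ to one node, keeping the loops. Let $\mu(S)$ be the cost of a minimum spanning tree of $G/S$.

## 3. Chains of fundamental cycles

Fix a minimum spanning tree $F$ of $G$. Its edges are called *tree edges*, and the other edges are called *links*. For a link $\ell$, let $Z_\ell$ be the cycle of $F+\ell$. An *element* is a node or a tree edge, and we put $c(v)=0$ for every node $v$. We use two standard facts.

(F1) If $f\in F$, every edge between the two components of $F-f$ costs at least $c(f)$. In particular, $c(e)\leqslant c(\ell)$ for every element $e$ of $Z_\ell$.

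(F2) For every nonempty $S\subseteq V$, some minimum spanning tree of $G/S$ is contained in $F$.

A *chain* from $e_0$ to $e_m$ is a sequence $(e_0,\ell_1,e_1,\dots,\ell_m,e_m)$, $m\geqslant0$, where each $\ell_i$ is a link and $e_{i-1},e_i$ are elements of $Z_{\ell_i}$. Its *length* is

$$
\sum_{i=1}^m\bigl(c(\ell_i)-c(e_{i-1})\bigr).
$$

By (F1), all the terms are nonnegative. Let $d(e,e')$ be the least length of a chain from $e$ to $e'$, or $\infty$ if there is none. It is found by a shortest path computation. Chains are an adaptation of the alternating paths used in weighted matroid intersection [13].

Let $F_T$ be the smallest subtree of $F$ containing $T$. The special nodes and the nodes of degree at least three in $F_T$ divide $F_T$ into paths, which we call *legs*. Let $q$ be their number. The leaves of $F_T$ are special, so at most $k-2$ of its nodes have degree three or more. Hence

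$$
q-1\leqslant 2(k-2).\tag{3.1}
$$

Root $F$ at a leaf $s$ of $F_T$. A tree edge $f$ then has an upper end $f^-$ and a lower end $f^+$, and a leg $L$ has an upper end $a_L$ and a lower end $b_L$. Every node counts as its own descendant. A leg $M$ is *below* $L$, and $L$ is *above* $M$, if $a_M$ is a descendant of $b_L$. The leg containing $s$ is the *first leg*. It is above all the others.

As $E$ is survivable, no edge of $F_T$ is a bridge of $G$. So each edge of $F_T$ lies on some cycle $Z_\ell$, and

$$
D=\sum_{L\text{ a leg}} d(a_L,b_L)
$$

is finite. We shall compare both OPT and LP with $c(F)+D$. The idea of cutting a tree into pieces at an additive cost per piece appears in Adjiashvili's work on tree augmentation [1]. There the tree is part of every solution, whereas here its edges may be discarded.

## 4. Construction of a survivable set

Fix a nonempty set $S\subseteq V$, and let $\sigma$ be the shrunk node of $G/S$. We say that $H\subseteq E$ *protects* an element $e$ if $H$ is connected and spanning in $G/S$, and contains a closed trail of $G/S$ through $\sigma$ and $e$. (A trail is a walk without repeated edges.) For a node of $S$, the empty trail is allowed.

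Such a set can be put in a normal form. Choose the trail $C$ so that it meets $\sigma$ only at its two ends. Let $S'$ consist of $S$ and the other nodes visited by $C$. By (F2), there is a minimum spanning tree $N\subseteq F$ of $G/S'$. The sets $C$ and $N$ are disjoint, and $C\cup N$ protects $e$. Since $H\setminus C$ is connected and spanning in $G/S'$,

$$
c(C\cup N)=c(C)+\mu(S')\leqslant c(H).\tag{4.1}
$$

**Lemma 4.1.** *Let $e$ and $e'$ be elements of $Z_\ell$. From a set $H$ protecting $e$ one can obtain, in polynomial time, a set $H'$ protecting $e'$ with*

$$
c(H')\leqslant c(H)+c(\ell)-c(e).
$$

**Proof.** We may assume that $H=C\cup N$ is in normal form. If $e'$ is a node of $S'$ or an edge of $C$, take $H'=H$. Suppose this is not the case, and let $\sigma'$ be the shrunk node of $G/S'$. Note that $Z_\ell$ meets $S'$, because it contains $e$.

We first find an edge $g$ of $Z_\ell$, not in $H$, such that the cycle $R$ of $N+g$ in $G/S'$ contains $e'$. If $e'$ is an edge outside $N$, take $g=e'$. Otherwise, root $N$ at $\sigma'$. Let $X$ be the set of descendants in $N$ of $e'$, or of its lower end in $N$ if $e'$ is an edge. Exactly one edge of $N$ leaves $X$, and it is $e'$ or is incident with $e'$. The cycle $Z_\ell$ meets both $X$ and $S'$, so at least two of its edges leave $X$. Let $g$ be one that is not in $N$. Then $g\notin C$, as $g$ has an end outside $S'$. The cycle $R$ contains the edge of $N$ leaving $X$, and hence contains $e'$.

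The cycle $R$ passes through $\sigma'$. Otherwise it would be a cycle of $F+\ell$ avoiding $S'$, while the only cycle of $F+\ell$ is $Z_\ell$. So in $G$, $R$ is a path whose ends $y,z$, possibly equal, are its only nodes in $S'$. It has no edge in common with $C$.

View $C$ as a walk from $\sigma$ to $\sigma$, where each node of $S$ occurs at both ends. Choose an occurrence of $y$ and one of $z$, and let $A$ be the part of $C$ between them. Replacing $A$ by $R$ gives a closed trail of $G/S$ through $\sigma$ and $e'$. Thus $H+g$ protects $e'$. Moreover, $A\cup R$ is a closed trail of $G/S$, so deleting an edge of $A$ preserves connectivity. Hence $H+g-g'$ also protects $e'$, for every $g'\in A$.

If $e$ is a node, take $H'=H+g$ and use $c(g)\leqslant c(\ell)$. Suppose now that $e$ is an edge, so that $e\in C$. It suffices to find $g'\in A$ with $c(g')\geqslant\min\{c(e),c(g)\}$, for then

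$$
c(g)-c(g')\leqslant\max\{c(g)-c(e),0\}\leqslant c(\ell)-c(e).
$$

*Case 1: $y$ or $z$ belongs to $S$.* This node occurs at both ends of $C$, so the occurrences can be chosen with $e\in A$. Take $g'=e$.

*Case 2: $y,z\notin S$.* Then $A$ avoids $\sigma$, and is a trail of $G$ between $y$ and $z$. Put $f=g$ if $g\in F$, and $f=e$ if $g=\ell$. In both cases $g$ joins the two components of $F-f$. The other edges of $R$ belong to $N\subseteq F-f$. So $y$ and $z$ lie in different components of $F-f$, and some edge $g'\in A$ joins these components. By (F1), $c(g')\geqslant c(f)$. □

**Lemma 4.2.** *A survivable set of cost at most $c(F)+D$ can be found in polynomial time.*

**Proof.** We maintain a 2-edge connected subgraph $(S,B)$, starting with $S=\{s\}$ and $B=\emptyset$. Initially $c(B)+\mu(S)=c(F)$. We process each leg after all the legs above it, and make sure that its lower end enters $S$. Thus $a_L\in S$ when $L$ is processed.

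If $b_L\in S$, there is nothing to do. Otherwise, start from a minimum spanning tree of $G/S$, which protects $a_L$. Apply Lemma 4.1 along a shortest chain from $a_L$ to $b_L$, chosen without repeated links. This gives a set that protects $b_L$ and costs at most $\mu(S)+d(a_L,b_L)$. By (4.1), its normal form satisfies

$$
c(C)+\mu(S')\leqslant\mu(S)+d(a_L,b_L).
$$

The graph $(S',B\cup C)$ is 2-edge connected. Indeed, a cut that splits $S$ contains two edges of $B$, and any other cut contains two edges of $C$. Replace $(S,B)$ by $(S',B\cup C)$. This increases $c(B)+\mu(S)$ by at most $d(a_L,b_L)$.

At the end $T\subseteq S$. The union of $B$ and a minimum spanning tree of $G/S$ is the required set. □

## 5. A lower bound from the partition inequalities

A *potential* is a function $\pi:V\to\mathbb R_+$ with $\pi(s)=0$ such that

$$
\pi(f^-)\leqslant\pi(f^+)\tag{5.1}
$$

for every tree edge $f$, and

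$$
\pi(v)\leqslant c(\ell)+\min\{\pi(f^-),\ \pi(f^+)-c(f)\}\tag{5.2}
$$

for every link $\ell$, every node $v$ of $Z_\ell$ and every tree edge $f$ of $Z_\ell$. Put $U_\tau=\{v:\pi(v)>\tau\}$. For $\tau\geqslant0$, let $\kappa_\pi(\tau)$ be the number of components of the induced graph $G[U_\tau]$ that contain a special node.

For $\pi=0$, the next proof is the classical duality argument for the spanning tree polyhedron (see [5]).

**Lemma 5.1.** *For every potential $\pi$ and every $x\in\mathcal Q$,*

$$
cx\geqslant c(F)+\int_0^\infty\kappa_\pi(\tau)\,d\tau .
$$

**Proof.** For $f\in F$ put

$$
h(f)=\min\{\pi(f^-),\ \pi(f^+)-c(f)\},\qquad y(f)=\pi(f^+)-h(f)\geqslant c(f).
$$

For real $\tau$, let $F_\tau=\{f\in F:h(f)>\tau\}$. The edges of $F_\tau$ have both ends in $U_\tau$. Let $\Pi_\tau$ be the partition of $V$ formed by the components of the forest $(U_\tau,F_\tau)$ and, when $\tau\geqslant0$, the set $V\setminus U_\tau$, which then contains $s$. Put $n(\tau)=|\Pi_\tau|-1$.

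The classes not containing $s$ are subtrees of $F$. Their highest nodes are exactly the nodes $f^+$ with $h(f)\leqslant\tau<\pi(f^+)$. Hence

$$
\int_{-\infty}^{\infty}n(\tau)\,d\tau=y(F).\tag{5.3}
$$

For $\tau<0$, inequality (2.1) gives $x(\delta(\Pi_\tau))\geqslant n(\tau)$.

Let $\tau\geqslant0$, and let $W$ be a component of $G[U_\tau]$. It is a union of classes of $\Pi_\tau$, say $j$ of them. These classes and $V\setminus W$ form a partition. As the special node $s$ lies outside $W$, the right-hand side of (2.1) for this partition is $j+1$ if $W$ meets $T$, and $j$ otherwise. No edge joins two components of $G[U_\tau]$. Adding these inequalities over all $W$ therefore gives

$$
x(\delta(\Pi_\tau))\geqslant n(\tau)+\kappa_\pi(\tau).
$$

An edge $uv$ can belong to $\delta(\Pi_\tau)$ only if

$$
\min\{h(f): f\text{ lies on the path of }F\text{ from }u\text{ to }v\}\leqslant\tau<\max\{\pi(u),\pi(v)\}.
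$$

For a link $\ell$, this interval has length at most $c(\ell)$ by (5.2). For a tree edge $f$, it has length $y(f)$ by (5.1). Integrating over $\tau$ and using (5.3), we obtain

$$
\sum_{\ell\notin F}c(\ell)x(\ell)+\sum_{f\in F}y(f)x(f)\geqslant y(F)+\int_0^\infty\kappa_\pi(\tau)\,d\tau .
$$

As $x\leqslant1$, we also have $\sum_{f\in F}(y(f)-c(f))x(f)\leqslant y(F)-c(F)$. Subtracting gives the result. □

**Lemma 5.2.** *There is a potential $\pi$ such that*

$$
\int_0^\infty\kappa_\pi(\tau)\,d\tau\geqslant D-(q-1)c_{\max}.
$$

**Proof.** For the first leg put $W_L=V$ and $\theta_L=0$. For any other leg, let $W_L$ be the set of descendants in $F$ of the node following $a_L$ on $L$, and put $\theta_L=c_{\max}$. If $M$ is below $L$, then $W_M$ consists of descendants of $b_L$. If neither of two distinct legs $L,M$ is below the other, then $W_L\cap W_M=\emptyset$.

Put $\lambda_L=\max\{0,d(a_L,b_L)-\theta_L\}$. For $t\in[0,\infty]$ put

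$$
\psi_L(t)=\min\{\lambda_L,\max\{0,t-\theta_L\}\}.
$$

Define

$$
\pi_L(v)=\begin{cases}\psi_L(d(a_L,v))&\text{if }v\in W_L,\\0&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad \pi=\sum_L\pi_L .
$$

Clearly $\pi\geqslant0$ and $\pi(s)=0$. We need two properties of $\pi_L$.

(a) *The function $\pi_L$ satisfies (5.1), and equals $\lambda_L$ on the descendants of $b_L$. It satisfies (5.2) whenever all the nodes of $Z_\ell$ lie in $W_L$.*

Write $a=a_L$, and let $f$ be a tree edge with both ends in $W_L$. Consider a chain from $a$ to $f^+$. The paths $Z_{\ell_i}-\ell_i$ form a connected subgraph of $F$ containing $a$ and $f^+$, so one of them contains $f$. Stopping the chain there shows that

$$
d(a,f^-)\leqslant d(a,f^+)\quad\text{and}\quad d(a,f)\leqslant d(a,f^+).
$$

If $f$ and a node $v$ lie on $Z_\ell$, a chain ending at $f^-$ or at $f$ can be extended to $v$ through $\ell$. Thus

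$$
d(a,v)\leqslant d(a,f^-)+c(\ell),\qquad d(a,v)\leqslant d(a,f^+)+\bigl(c(\ell)-c(f)\bigr).
$$

The function $\psi_L$ is nondecreasing, and $\psi_L(t+\beta)\leqslant\psi_L(t)+\beta$ for $\beta\geqslant0$. Applying it to these inequalities gives (5.1) and (5.2) inside $W_L$. Every other tree edge $f$ has $\pi_L(f^-)=0$, so (5.1) holds everywhere. Finally, $\pi_L(b_L)=\lambda_L$ is the largest value of $\pi_L$. This proves (a).

(b) *If $Z_\ell$ has a node outside $W_L$, then $\pi_L$ vanishes on $Z_\ell$.*

Here $L$ is not the first leg. If $Z_\ell$ meets $W_L$, it contains $a_L$. Then each of its nodes $v$ has $d(a_L,v)\leqslant c(\ell)\leqslant\theta_L$. This proves (b).

By (a), (b) and (F1), each $\pi_L$ is a potential. On a given cycle $Z_\ell$, at most one of the functions $\pi_L$ is nonconstant. Indeed, suppose that $\pi_L$ and $\pi_M$ both are, with $L\neq M$. By (b), the nodes of $Z_\ell$ lie in $W_L\cap W_M$. So one leg, say $M$, is below the other. But then $\pi_L$ is constant on $W_M$ by (a), a contradiction. Adding a constant does not affect (5.2), so $\pi$ is a potential.

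It remains to count components. Let $\alpha_L$ be the sum of $\lambda_M$ over the legs $M$ above $L$. For $v\in W_L$ we have

$$
\pi(v)=\alpha_L+\pi_L(v)+\sum_{M\text{ below }L}\pi_M(v).\tag{5.4}
$$

Call $L$ *active* at $\tau$ if $\alpha_L\leqslant\tau<\alpha_L+\lambda_L$. If $M$ is below $L$, then $\alpha_M\geqslant\alpha_L+\lambda_L$. Hence the legs active at $\tau$ have pairwise disjoint sets $W_L$.

Let $L$ be active at $\tau$, and let $t$ be a special descendant of $b_L$. By (a) and (5.4), $t\in U_\tau$. Now consider an edge $uv$ with $v\in W_L$ and $u\notin W_L$. It is a link or the highest edge of $L$, so it lies on some cycle $Z_\ell$. The node $u$ of this cycle is outside $W_L$, and outside $W_M$ for all $M$ below $L$. By (b) and (5.4), $\pi(v)=\alpha_L\leqslant\tau$, that is, $v\notin U_\tau$. Therefore the component of $G[U_\tau]$ containing $t$ lies in $W_L$.

So $\kappa_\pi(\tau)$ is at least the number of legs active at $\tau$, and

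$$
\int_0^\infty\kappa_\pi(\tau)\,d\tau\geqslant\sum_L\lambda_L\geqslant D-(q-1)c_{\max}.\qquad\square
$$

## 6. Distance between the two polytopes

Lemmas 4.2, 5.1 and 5.2, together with (3.1), give our main result.

**Theorem 6.1.** *Suppose that all nodes have type 1 or 2, that $k\geqslant2$ of them are special, and that $E$ is survivable. Then for every $c\in\mathbb R_+^E$,*

$$
c(F)+D-(q-1)c_{\max}\leqslant\mathrm{LP}\leqslant\mathrm{OPT}\leqslant c(F)+D .
$$

*Moreover, one can find in polynomial time a survivable set $H$ with*

$$
c(H)\leqslant\mathrm{LP}+(q-1)c_{\max}\leqslant\mathrm{LP}+2(k-2)c_{\max}.
$$

The algorithm does not need to solve the relaxation. If the costs lie in $[1,\Delta]$, the partition into single nodes gives $\mathrm{LP}\geqslant|V|$. The ratio $c(H)/\mathrm{LP}$ is then at most $1+2(k-2)\Delta/|V|$, which tends to 1 when $k\Delta=o(|V|)$.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1, for every $x\in\mathcal Q$ there is $z\in\mathcal P$ with*

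$$
\sum_{e\in E}|z(e)-x(e)|\leqslant2(k-2).
$$

**Proof.** By the minimax theorem,

$$
\min_{z\in\mathcal P}\|z-x\|_1=\max_{w\in[-1,1]^E}\ \min_{z\in\mathcal P}\ w(z-x).
$$

Given $w$, put $c(e)=\max\{w(e),0\}$. Take a survivable set that is optimal for $c$, and add all the edges with $w(e)<0$. The incidence vector $z$ of the resulting set belongs to $\mathcal P$. By Theorem 6.1,

$$
w(z-x)=\mathrm{OPT}-cx+\sum_{e:\,w(e)<0}w(e)(1-x(e))\leqslant\mathrm{OPT}-\mathrm{LP}\leqslant2(k-2).\qquad\square
$$

The error term $(q-1)c_{\max}$ cannot be improved for any $q$, and Theorem 6.2 is best possible up to a factor 2. To show this, we use copies of a half-integral point that is well known from the traveling salesman problem.

**Proposition 6.3.** *For every $k\geqslant3$ there is an instance with $k$ special nodes and unit costs, and a minimum spanning tree with $q=k-1$, such that $\mathrm{OPT}-\mathrm{LP}=k-2$. In this instance some point of $\mathcal Q$ has $\ell_1$-distance at least $k-2$ from $\mathcal P$.*

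**Proof.** Let $\Gamma$ consist of two triangles $u_1u_2u_3$ and $w_1w_2w_3$ and three paths $u_it_iw_i$, $i=1,2,3$. Take a sequence of $k-2$ copies of $\Gamma$, and identify the node $t_3$ of each copy with the node $t_1$ of the next. The special nodes are $t_1$ in the first copy, $t_3$ in the last copy, and $t_2$ in every copy.

Let $x$ be $\frac12$ on the triangles and 1 elsewhere. Every cut of $\Gamma$ has value at least 2:

- If it splits both triangles, each triangle contributes 1.
- If it splits exactly one triangle, it also contains an edge of one of the three paths.
- If it splits neither triangle, it contains at least two path edges.

Every cut of the whole graph splits some copy, so it also has value at least 2. It follows that $x(\delta(V_1,\dots,V_p))\geqslant p$ for all $p\geqslant2$. Thus $x\in\mathcal Q$, and $x(E)=9(k-2)$.

Let $H$ be survivable. The identified nodes are cut nodes, so within each copy $H$ joins $t_1,t_2,t_3$ pairwise by two edge-disjoint paths. Hence $H$ contains the six path edges. Since two edges of $H$ must leave $\{u_i,t_i\}$ within the copy, each $u_i$ is incident with a triangle edge of $H$. The same holds for each $w_i$. So $H$ contains at least two edges of each triangle, and $|H|\geqslant10(k-2)$. This gives the bound on the distance, and $\mathrm{OPT}-\mathrm{LP}\geqslant k-2$.

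Finally, choose $F$ to contain the path $t_1u_1u_2t_2w_2w_3t_3$ of each copy. Then $F_T$ is a path and $q=k-1$. Theorem 6.1 gives $\mathrm{OPT}-\mathrm{LP}\leqslant k-2$. □

Theorem 6.2 needs both the partition inequalities and the restriction to types 1 and 2. In each of the following examples at most four nodes have type greater than 1, and the distance grows with $m$.

*Cut inequalities only.* Join two special nodes by two parallel edges, and attach a cycle with $m$ edges to one of them. The vector equal to 1 on the parallel edges and $\frac12$ on the cycle satisfies all the cut inequalities. A survivable set uses at least $m-1$ edges of the cycle, so the distance is at least $m/2-1$.

*Nodes of type 0.* Such nodes need not be connected, and each class of a partition must contain a node of positive type [9]. Replace every edge of $\Gamma$ by a path with $m$ edges, keeping its value of $x$. Give type 2 to $t_1,t_2,t_3$ and type 0 to all other nodes. Cuts separating special nodes still have value at least 2, so the partition inequalities hold. We have $x(E)=9m$, while the count in Proposition 6.3 shows that a solution has at least $10m$ edges.

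*Nodes of type 3.* Take a cycle with $4m$ nodes and double every edge. Give type 3 to four equally spaced nodes, so that they must be pairwise joined by three edge-disjoint paths. Give type 1 to the others, and let $x=\frac56$ on all edges. A partition with $p\geqslant2$ classes has value at least $5p/3\geqslant\lceil3p/2\rceil$. The general partition inequalities [10] have right-hand side at most $\lceil3p/2\rceil$ for these types, so $x$ satisfies them. The four nodes divide the cycle into four arcs. A solution takes at least three edges from any two parallel pairs on different arcs. It therefore meets every pair and contains all the edges of three arcs. So it has at least $7m$ edges, whereas $x(E)=20m/3$.

We have not determined the exact worst-case distance as a function of $k$. Theorem 6.1 gives the error $(k-2)c_{\max}$ whenever all the nodes of degree at least three in $F_T$ are special, since then $q=k-1$. It remains open whether this smaller error holds in every instance.
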